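\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{url}

\let\emptyset\varnothing
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\begin{document}
\mainmatter

\title{Note on the exact hierarchy of level $r$ consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Note on the exact hierarchy of level $r$ consensus}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
For every number $K>2$ of alternatives and every number $n$ of
individuals we determine which levels of consensus coincide under
the inversion metric. Level $r$ is equivalent to level $1$ exactly
when $r\leq K!/2-c(K,n)$, for an explicit number $c(K,n)$, and each
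later level is strictly weaker than the one before it. The number
$c(K,n)$ never exceeds the constant in Poliakov's collapse theorem,
and it is $O((\log n/\log\log n)^2)$ uniformly in $K$. We also find
the largest level which guarantees, for all $n$, that every scoring
rule selects the top alternative of the consensus relation. This
level is at least $K!/2-\lfloor (K-1)/2\rfloor$.

\medskip\noindent\textbf{Keywords:} level $r$ consensus, inversion
metric, Mahonian numbers, matchings, scoring rules
\end{abstract}

Mahajne, Nitzan and Volij \cite{LevelR} proposed level $r$ consensus
as a weakening of unanimity under which social choice remains
stable. We begin with their definitions, in the notation of
\cite{Poliakov}. There are $n\geq 1$ individuals and a set
$A=\{1,\ldots,K\}$ of alternatives, $K>2$. A \emph{preference
relation} is a linear order on $A$, and $\PP$ stands for the set of
these $K!$ orders. The \emph{inversion metric} $d(\succ,\succ')$
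counts the unordered pairs of alternatives on which $\succ$ and
$\succ'$ disagree. For a \emph{profile} $\pi\in\PP^n$, the
\emph{frequency} $\mu_\pi(\succ)$ is the number of individuals whose
relation is $\succ$, and $\mu_\pi(C)=\sum_{\succ\in C}\mu_\pi(\succ)$
for $C\subseteq\PP$.

\begin{df}\label{df:close}
Fix $\succ_0\in\PP$. For disjoint nonempty sets $C,C'\subseteq\PP$
we write $C\geq_{\succ_0}C'$ when some bijection $\phi:C\to C'$
satisfies $d(\succ,\succ_0)\leq d(\phi(\succ),\succ_0)$ for every
$\succ\in C$. We write $C>_{\succ_0}C'$ when $\phi$ can be chosen so
that, in addition, at least one of these inequalities is strict.
\end{df}

\begin{df}\label{df:level}
For $1\leq r\leq K!/2$, a profile $\pi$ \emph{exhibits consensus of
level $r$ around} $\succ_0$ if, with $C,C'$ ranging over disjoint
$r$-element subsets of $\PP$,
\begin{enumerate}
\item $\mu_\pi(C)\geq\mu_\pi(C')$ whenever $C\geq_{\succ_0}C'$;
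\item $\mu_\pi(C)>\mu_\pi(C')$ for at least one pair with
$C>_{\succ_0}C'$.
\end{enumerate}
\end{df}

Throughout, $\succ_0$ is fixed, $R=K!/2$, and $\LL_r\subseteq\PP^n$
is the set of profiles that exhibit consensus of level $r$ around
$\succ_0$. By Proposition~1 of \cite{LevelR},
$\LL_1\subseteq\LL_2\subseteq\ldots\subseteq\LL_R$. By Theorem~1 of
\cite{LevelR}, for every profile in this hierarchy the top
alternative of $\succ_0$ is a Condorcet winner, and for odd $n$ the
majority relation is $\succ_0$ itself.

A \emph{scoring rule} is given by numbers
$S_1\geq\ldots\geq S_K\geq 0$ with $S_1>S_K$. An alternative receives
$S_k$ points from each individual who ranks it in place $k$, and the
rule selects all alternatives with the highest total. Theorem~2 of
\cite{LevelR} says that if $\pi\in\LL_r$ with $r\leq(K-1)!$, then
every scoring rule selects the top alternative of $\succ_0$.

Poliakov \cite{Poliakov} discovered that most of the hierarchy
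collapses. Put $D=K(K-1)/2$, and for $0\leq k\leq D$ define the
\emph{sphere} and the \emph{ball} of radius $k$ by
$$
\PP_k=\{\succ\in\PP:d(\succ,\succ_0)=k\},\qquad
\BB_k=\PP_0\cup\ldots\cup\PP_k.
$$
The size of $\PP_k$ is the \emph{Mahonian number} $T(K,k)$, given by
(see \cite{A008302})
\begin{equation}\label{eq:gf}
\sum_{k=0}^{D}T(K,k)q^k=\prod_{m=1}^{K}(1+q+\ldots+q^{m-1}).
\end{equation}
Call a sphere \emph{odd} if its size is odd. As $K!$ is even, the
number of odd spheres is even. Denote it by $2c$, and let
$$
0=k_1<k_2<\ldots<k_{2c}=D
$$
be their radii. Theorem~1 of \cite{Poliakov} gives
$\LL_1=\LL_{R-c}$ for all $n$, where $c\leq K(K-1)/4$. Later, Nitzan,
Nitzan and Segal-Halevi \cite{Flexible} gave an algorithm recognizing
level $1$ consensus. Their Proposition~1 shows that its probability
tends to zero in a binomial version of the impartial culture model.
Other notions of consensus are studied in \cite{Flexible} and
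\cite{Pairwise}.

These results do not decide whether the collapse continues beyond
level $R-c$. We settle this for all $K$ and $n$, and the answer
depends on $n$. Define the increasing sequence
$$
n_0=2,\qquad n_s=\sum_{j=1}^{2s+1}|\BB_{k_j}|-1\quad(1\leq s<c),
$$
and let
$$
c(K,n)=|\{s:0\leq s<c,\ n_s\leq n\}|.
$$
Theorem~\ref{thm:main} replaces $c$ by $c(K,n)\leq c$ and shows that
no further levels coincide. Theorem~\ref{thm:score} then finds the
exact range of levels for which Theorem~2 of \cite{LevelR} holds.
The idea of pairing relations inside spheres and counting the odd
spheres is taken from \cite{Poliakov}. The main additional step is
to pair relations according to their frequencies
(Lemma~\ref{lm:freq}).

\begin{thm}\label{thm:main}
For all $K>2$, $n\geq 1$ and $\succ_0\in\PP$,
$$
\LL_1=\ldots=\LL_{R-c(K,n)}\subsetneq\LL_{R-c(K,n)+1}
\subsetneq\ldots\subsetneq\LL_R.
$$
Thus the hierarchy consists of exactly $c(K,n)+1$ different sets,
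and level $r$ is equivalent to level $1$ on $\PP^n$ if and only if
$r\leq\frac{K!}{2}-c(K,n)$.
\end{thm}

\begin{proof}
We denote preference relations by the letters $u,v,y$ and write
$\ell(u)=d(u,\succ_0)$. The reverse of $\succ_0$, which is the only
element of $\PP_D$, is denoted by $\overline{\succ}_0$. Reversing all
orders shows that $T(K,k)=T(K,D-k)$. Also $c<R$, since
$2c\leq D+1<K!$.

For $K=3$ the spheres have sizes $1,2,2,1$, so $c=1$. Further,
\begin{equation}\label{eq:three}
T(K,k)\geq 3\quad\text{for $K\geq 4$ and $0<k<D$}.
\end{equation}
Indeed, for $K=4$ the sizes are $1,3,5,6,5,3,1$. For $K>4$ and
$0<k<D$ the sum $T(K,k)=\sum_{i=0}^{K-1}T(K-1,k-i)$ has a term with
$0<k-i<\binom{K-1}{2}$, and induction applies.

\begin{df}\label{df:matching}
An \emph{arc} is a pair $(u,v)$ of different relations with
$\ell(u)\leq\ell(v)$; its \emph{tail} is $u$ and its \emph{head} is
$v$. It \emph{crosses the cut} $k$ if $\ell(u)\leq k<\ell(v)$. A
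\emph{matching} is a set $F$ of arcs without common endpoints. The
\emph{defect} of $F$ is the even number $K!-2|F|$ of relations it
leaves uncovered, and $x_k(F)$ is the number of its arcs crossing the
cut $k$. The \emph{weight} of $F$ with respect to a function
$\nu:\PP\to\mathbb{R}$ is
$$
w_\nu(F)=\sum_{(u,v)\in F}\bigl(\nu(u)-\nu(v)\bigr).
$$
\end{df}

When a profile $\pi$ is given we write $\mu=\mu_\pi$ and $w=w_\mu$,
and we call an arc or a matching \emph{negative} if its weight is
negative. For the indicator function $\nu=\one_{\BB_k}$ we have
$w_\nu(F)=x_k(F)$.

To \emph{pair off} a set means to split it into pairs, with at most
one element left over, and to orient each pair as an arc. Inside a
sphere both orientations are arcs. Hence any subset of a sphere can
be paired off with weight at most $0$.

The bijections in Definition~\ref{df:close} are exactly the nonempty
matchings. So $\pi\in\LL_r$ if and only if no matching with $r$ arcs
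is negative, and some matching with $r$ arcs has positive weight and
crosses a cut. If $|F|=r+1$, then
\begin{equation}\label{eq:avg}
r\,w_\nu(F)=\sum_{e\in F}w_\nu(F\setminus\{e\}).
\end{equation}
Any matching with $r<R$ arcs can be extended by one arc, so
\eqref{eq:avg} recovers the inclusion $\LL_r\subseteq\LL_{r+1}$ of
\cite{LevelR}. In particular,
\begin{equation}\label{eq:defect}
\text{if $\pi\in\LL_{R-s}$, then every negative matching has defect
at least $2s+2$.}
\end{equation}
We also note that
\begin{equation}\label{eq:neg}
\text{if $\pi\in\LL_r\setminus\LL_1$, then there is a negative arc.}
\end{equation}
Indeed, $\pi\in\LL_r$ provides an arc $(u,v)$ of positive weight. If
no arc is negative, then $(v,u)$ is not an arc. Hence
$\ell(u)<\ell(v)$ and $\pi\in\LL_1$.

\begin{lm}\label{lm:interval}
Let $\pi\in\LL_{R-s}$ and $0\leq\alpha\leq\beta\leq D$, and suppose
that at most $2s$ odd spheres have radius outside $[\alpha,\beta]$.
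Let $F$ be a matching with all endpoints in
$\PP_\alpha\cup\ldots\cup\PP_\beta$ and with $x_k(F)\geq 1$ for
$\alpha\leq k<\beta$. Then $w(F)\geq 0$.
\end{lm}

\begin{proof}
Pair off each sphere whose radius is outside $[\alpha,\beta]$. Next,
list the elements of $\PP_\alpha\cup\ldots\cup\PP_\beta$ not covered
by $F$ in nondecreasing order of $\ell$, and join the first to the
second, the third to the fourth, and so on. Let $H$ be the matching
formed by all these new arcs. It crosses only cuts $k$ with
$\alpha\leq k<\beta$, each at most once. So $x_k(H)\leq x_k(F)$ for
all $k$.

The defect of $F\cup H$ is at most $2s+1$. By \eqref{eq:defect},
$w(F)+w(H)\geq 0$.

Now let $C$ consist of the tails of $F$ and the heads of $H$, and let
$C'$ consist of the heads of $F$ and the tails of $H$. For every $k$,
$$
|C\cap\BB_k|-|C'\cap\BB_k|=x_k(F)-x_k(H)\geq 0.
$$
Therefore, if $C$ and $C'$ are listed in nondecreasing order of
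$\ell$, the $i$-th element of $C$ and the $i$-th element of $C'$ form
an arc. These arcs make up a matching of weight $w(F)-w(H)$ with the
same defect as $F\cup H$. So $w(F)-w(H)\geq 0$ as well. Adding the
two inequalities gives $w(F)\geq 0$.\qed
\end{proof}

Take $s=c$, and let $F$ be a single arc $(u,v)$, with
$\alpha=\ell(u)$ and $\beta=\ell(v)$. Lemma~\ref{lm:interval} and
\eqref{eq:neg} then yield the equality of \cite{Poliakov}:
\begin{equation}\label{eq:pol}
\LL_{R-c}=\LL_1.
\end{equation}
To continue past this level we show that a relation of small
frequency produces a matching of small defect.

\begin{lm}\label{lm:freq}
Let $\pi$ be any profile, let $y\in Q\subseteq\PP$, and suppose that
$\ell(y)\leq\ell(u)$ for all $u\in Q$.
\begin{enumerate}
\item Some matching inside $Q$ has weight at most $0$ and leaves at
most $\mu(y)+1$ elements of $Q$ uncovered.
\item If $\mu(u)>\mu(y)$ for some $u\in Q$, then some negative
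matching inside $Q$ leaves at most $\mu(y)+2$ elements of $Q$
uncovered.
\end{enumerate}
\end{lm}

\begin{proof}
Put $m=\mu(y)$ for item~1 and $m=\mu(y)+1$ for item~2. For each
$i\in\{0,\ldots,m-1\}$ pair off the elements of $Q\setminus\{y\}$ of
frequency $i$. These arcs have weight $0$, and at most $m$ elements
are left over. List the elements of $Q\setminus\{y\}$ of frequency at
least $m$ as $u_1,\ldots,u_p$, with
$\mu(u_1)\geq\ldots\geq\mu(u_p)$.

If $p=0$, which can happen only in item~1, we leave $y$ uncovered and
are done. Otherwise add the arc $(y,u_1)$ and the pairs
$\{u_2,u_3\},\{u_4,u_5\},\ldots$, oriented as arcs. Whatever their
orientations, these pairs have total weight at most
$$
\bigl(\mu(u_2)-\mu(u_3)\bigr)+\bigl(\mu(u_4)-\mu(u_5)\bigr)+\ldots
\leq\mu(u_1)-\mu(u_p)\leq\mu(u_1)-m.
$$
The arc $(y,u_1)$ has weight $\mu(y)-\mu(u_1)$. So the whole matching
has weight at most $\mu(y)-m$, and it leaves at most $m+1$ elements
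of $Q$ uncovered.\qed
\end{proof}

Let $\omega(k)$ be the number of odd spheres of radius less than $k$.
For $0\leq s<c$ put
$$
f_s=\sum_{j=1}^{2s+1}\one_{\BB_{k_j}},\quad\text{so that}\quad
f_s(y)=\max\{0,\,2s+1-\omega(\ell(y))\}.
$$
The sum of $f_s$ over $\PP$ is $n_s+1$ for $s\geq 1$, and it is
$1=n_0-1$ for $s=0$.

\begin{lm}\label{lm:lower}
If $0\leq s<c$ and $\pi\in\LL_{R-s}\setminus\LL_1$, then $n\geq n_s$.
\end{lm}

\begin{proof}
Let $s=0$, and suppose that $\pi$ consists of a single relation $u$.
Since $\pi\notin\LL_1$, we have $u\neq{\succ_0}$. The arc
$(\succ_0,u)$ extends to a matching of defect $0$ and weight $-1$,
contrary to \eqref{eq:defect}. Thus $n\geq 2$.

Now let $s\geq 1$. Then $c\geq 2$, so $K\geq 4$ and
\eqref{eq:three} is available. It suffices to prove that
$\mu(y)\geq f_s(y)$ for all $y$, with at most one exception, at which
$\mu(y)\geq f_s(y)-1$. Summing over $\PP$ then gives $n\geq n_s$. We
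use two observations.

\smallskip
(a) \emph{If $y$ is the tail of a negative arc, then
$\mu(y)\geq f_s(y)-1$.}

Apply item~2 of Lemma~\ref{lm:freq} to
$Q=\{u:\ell(u)\geq\ell(y)\}$, and pair off each sphere of radius less
than $\ell(y)$ with weight at most $0$. The result is a negative
matching of defect at most $\mu(y)+2+\omega(\ell(y))$. By
\eqref{eq:defect}, $\mu(y)\geq 2s-\omega(\ell(y))$. As also
$\mu(y)\geq 0$, this gives (a).

\smallskip
(b) \emph{Let $F$ be a negative matching that does not cover $y$.
Suppose that at most $\omega(\ell(y))$ spheres of radius less than
$\ell(y)$ contain an odd number of relations not covered by $F$. Then
$\mu(y)\geq f_s(y)$.}

Apply item~1 of Lemma~\ref{lm:freq} to the set of uncovered $u$ with
$\ell(u)\geq\ell(y)$. Pair off the uncovered part of each sphere of
smaller radius with weight at most $0$. Together with $F$, this gives
a negative matching of defect at most $\mu(y)+1+\omega(\ell(y))$. By
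\eqref{eq:defect}, $\mu(y)\geq 2s+1-\omega(\ell(y))$, which gives
(b).

\smallskip
Suppose first that $\mu$ is not constant on some sphere $\PP_k$. Let
$u$ and $v$ be elements of $\PP_k$ of least and greatest frequency.
The matching $\{(u,v)\}$ is negative, and deleting its endpoints
changes the parity of no sphere. So (b) applies to every
$y\notin\{u,v\}$. By \eqref{eq:three} there is a third element
$y\in\PP_k$, whence $\mu(v)\geq\mu(y)\geq f_s(y)=f_s(v)$. The only
possible exception is $u$, and (a) applies to it.

Suppose now that $\mu$ is constant on every sphere. By
\eqref{eq:neg}, there is $k$ such that all arcs from $\PP_k$ to
$\PP_{k+1}$ are negative. There are three cases.

If $0<k<D-1$, then by \eqref{eq:three}, for any $y$ we can choose two
disjoint arcs from $\PP_k$ to $\PP_{k+1}$ that avoid $y$. Deleting
their endpoints changes no parity, so (b) applies to every $y$.

If $k=0$, then for $y\neq{\succ_0}$ take $F=\{(\succ_0,v)\}$ with
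$v\in\PP_1\setminus\{y\}$. Deleting its endpoints turns $\PP_0$ from
odd to even, and only $\PP_1$ can turn from even to odd. So (b)
applies to $y$. The only possible exception is $\succ_0$, and (a)
applies to it.

If $k=D-1$, then for $y\neq\overline{\succ}_0$ take
$F=\{(u,\overline{\succ}_0)\}$ with $u\in\PP_{D-1}\setminus\{y\}$.
This matching meets no sphere of radius less than $\ell(y)$, so (b)
applies to $y$. Finally $f_s(\overline{\succ}_0)=0$, because
$k_{2s+1}<k_{2c}=D$.\qed
\end{proof}

\begin{lm}\label{lm:upper}
If $0\leq s<c$ and $n\geq n_s$, then
$\LL_{R-s}\setminus\LL_{R-s-1}\neq\emptyset$.
\end{lm}

\begin{proof}
Fix different $u,v\in\PP_1$. Put $h=-\one_{\{u\}}$ if $s\geq 1$, and
$h=\one_{\{v\}}$ if $s=0$. In both cases $w_h(F)\geq-1$ for every
matching $F$. Moreover, $w_h(F)=-1$ if $(u,v)\in F$, and $w_h(F)=1$
if $(v,u)\in F$. The function
$$
\mu=f_s+(n-n_s)\one_{\BB_0}+h
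$$
takes nonnegative integer values, since $f_s(u)=2s$, and its sum is
$n$. So it is the frequency function of a profile $\pi\in\PP^n$.
Recalling that $k_1=0$, we have
\begin{equation}\label{eq:example}
w(F)=\sum_{j=1}^{2s+1}x_{k_j}(F)+(n-n_s)\,x_{k_1}(F)+w_h(F).
\end{equation}

The cuts $k_1,\ldots,k_{2s+1}$ divide $\PP$ into $2s+2$ blocks
$$
\BB_{k_1},\quad\BB_{k_2}\setminus\BB_{k_1},\quad\ldots,\quad
\BB_{k_{2s+1}}\setminus\BB_{k_{2s}},\quad\PP\setminus\BB_{k_{2s+1}}.
$$
The last block contains $2c-2s-1$ odd spheres, and each of the others
contains exactly one. So all blocks have odd size. A matching $F$ of
defect $2s$ must therefore cross one of these cuts, and
\eqref{eq:example} gives $w(F)\geq 0$. If we choose such an $F$
containing $(v,u)$, then $w(F)>0$. Hence $\pi\in\LL_{R-s}$.

On the other hand, pair off each block, using $(u,v)$ as one of the
arcs. This matching has defect $2s+2$ and, by \eqref{eq:example},
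weight $-1$. Hence $\pi\notin\LL_{R-s-1}$.\qed
\end{proof}

We can now finish. Put $s=c(K,n)$. If $s=c$, then $\LL_{R-s}=\LL_1$
by \eqref{eq:pol}. If $s<c$, then $n<n_s$, and $\LL_{R-s}=\LL_1$ by
Lemma~\ref{lm:lower}. For $0\leq s'<s$ we have $n\geq n_{s'}$, so
$\LL_{R-s'-1}\subsetneq\LL_{R-s'}$ by Lemma~\ref{lm:upper}. This
completes the proof of Theorem~\ref{thm:main}.\qed
\end{proof}

Thus the constant $c$ of \cite{Poliakov} is optimal for
$n\geq n_{c-1}$, and it can be lowered for every smaller $n$. In
particular, the bound $K(K-1)/4$ has a counterpart that does not
involve $K$.

\begin{cor}\label{cor:bounds}
Let $K>2$ and $n\geq 1$, and let $j$ and $s$ be positive integers.
\begin{enumerate}
\item If $n<j!$, then $c(K,n)\leq\lceil j(j-1)/4\rceil$. Hence
$c(K,n)=O((\log n/\log\log n)^2)$ as $n\to\infty$, uniformly in $K$.
\item If $n<\binom{K-1}{2s}$, then $c(K,n)\leq s$. For example, if
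$n<\binom{K-1}{2}$, then every level $r<K!/2$ is equivalent to
level $1$.
\end{enumerate}
\end{cor}

\begin{proof}
For item~1 put $s=\lceil j(j-1)/4\rceil\geq 1$. In both items we may
assume that $s<c$, and we must show that $n<n_s$. We have
$2s\leq k_{2s+1}<D$, and so $n_s\geq|\BB_{2s}|$.

In item~1, $\binom{j}{2}\leq 2s<D$ gives $j<K$. The $j!$ relations
obtained by permuting the first $j$ alternatives of $\succ_0$ lie in
$\BB_{2s}$, so $n_s\geq j!>n$. The least $j$ with $j!>n$ is
$O(\log n/\log\log n)$.

In item~2, the product \eqref{eq:gf} is coefficientwise at least
$(1+q)^{K-1}$. So $n_s\geq T(K,2s)\geq\binom{K-1}{2s}>n$.\qed
\end{proof}

For large $n$ the last $c$ inclusions are strict in probability too.
So the vanishing found in \cite{Flexible} for level $1$ stops exactly
where the collapse stops.

\begin{cor}\label{cor:prob}
Fix $K>2$ and $\succ_0$. The limits
$p_r=\lim_{n\to\infty}|\LL_r|/(K!)^n$ exist, and
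$$
0=p_1=\ldots=p_{R-c}<p_{R-c+1}<\ldots<p_R.
$$
\end{cor}

\begin{proof}
Let $V$ be the space of real functions on $\PP$ with sum $0$. For a
nonempty matching $F$, the map $\nu\mapsto w_\nu(F)$ is a nonzero
linear form on $V$. Weights do not change when a constant is added
to $\nu$. Let $U_r$ be the open set of those $\nu\in V$ for which
$w_\nu(F)>0$ whenever $|F|=r$. By \eqref{eq:avg},
$U_r\subseteq U_{r+1}$.

Choose $\pi\in\PP^n$ uniformly. By the central limit theorem,
$\xi_n=(\mu_\pi-n/K!)/\sqrt{n}$ converges in law to a nondegenerate
Gaussian measure $\gamma$ on $V$. The kernels of the finitely many
forms above are $\gamma$-null, and their union contains the boundary
of $U_r$. If $\xi_n$ lies outside this union, then $\pi\in\LL_r$
exactly when $\xi_n\in U_r$, because some matching with $r$ arcs
crosses a cut. Thus $p_r=\gamma(U_r)$.

Pairing off each sphere gives a matching with $R-c$ arcs, and
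reversing all its arcs gives a matching of opposite weight. So
$U_{R-c}=\emptyset$. For $0\leq s<c$ take $\nu=2f_s+h$, with $h$ as
in the proof of Lemma~\ref{lm:upper}. That proof shows that
$w_\nu(F)\geq 1$ for all $F$ of defect $2s$, and that $w_\nu(F)=-1$
for some $F$ of defect $2s+2$. After subtracting its mean, $\nu$ is
therefore an interior point of $U_{R-s}\setminus U_{R-s-1}$. Hence
$p_{R-s}>p_{R-s-1}$.\qed
\end{proof}

We turn to scoring rules. Together, \cite{LevelR} and \cite{Poliakov}
show that all of them select the top alternative of $\succ_0$ when
$r\leq R-c$, but this covers only the profiles in $\LL_1$. The exact
range is governed by the first $K-2$ spheres alone. Put
$$
\sigma=\Bigl\lceil\,\frac12\max_{0\leq j\leq K-2}
\bigl(\omega(j)+\omega(K-2-j)\bigr)\Bigr\rceil.
$$
Since $\omega(j)\leq j$, we have $\sigma\leq\lfloor(K-1)/2\rfloor$.

\begin{thm}\label{thm:score}
Let $K>2$ and $1\leq r\leq R$.
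\begin{enumerate}
\item If $r\leq R-\sigma$, then for every $n$, every $\pi\in\LL_r$
and every scoring rule, $a\succ_0 b$ implies that the total score of
$a$ is at least that of $b$. In particular, every scoring rule
selects the top alternative of $\succ_0$.
\item If $r>R-\sigma$, then for every sufficiently large $n$ there
are a profile $\pi\in\LL_r$ and a scoring rule that does not select
the top alternative of $\succ_0$ at $\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
Rename the alternatives so that $1\succ_0 2\succ_0\ldots\succ_0 K$.
For $1\leq t<K$, the \emph{$t$-approval} rule gives one point for
each of the first $t$ places and none for the others. As in
\cite{LevelR,Flexible}, we compare two alternatives by exchanging
them.

For $1\leq i,t<K$, let $Y$ be the set of relations in which $i$
occupies one of the first $t$ places and $i+1$ does not. For
$y\in Y$, let $y'$ be obtained by exchanging $i$ and $i+1$. Every
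other alternative lies on the same side of both in $\succ_0$, so
$\ell(y')=\ell(y)+1$. Hence $F_{i,t}=\{(y,y'):y\in Y\}$ is a
matching. Its weight is the $t$-approval score of $i$ minus that of
$i+1$.

\begin{lm}\label{lm:swap}
The set $\{\ell(y):y\in Y\}$ is an interval
$\{\alpha,\ldots,\beta-1\}$ of integers, and
$\alpha+(D-\beta)\leq K-2$.
\end{lm}

\begin{proof}
Exchanging the entries in two adjacent places changes $\ell$ by one.
Such a move stays in $Y$ if both places are among the first $t$, or
both are among the last $K-t$. It also stays in $Y$ if the places are
$t$ and $t+1$ and neither entry is $i$ or $i+1$. These moves reorder
the two parts arbitrarily, and they let us exchange between the parts
any two alternatives other than $i,i+1$. So they connect $Y$, and the
values of $\ell$ on $Y$ form an interval.

Start from $\succ_0$. If $t\geq i$, move $i+1$ down to place $t+1$;
if $t<i$, move $i$ up to place $t$. The result lies in $Y$ at
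distance $|t-i|$ from $\succ_0$, so $\alpha\leq|t-i|$. Now carry out
the same construction with $K-t$ in place of $t$, and reverse the
resulting order. This gives a head of $F_{i,t}$ at distance
$D-|K-t-i|$ from $\succ_0$, so $D-\beta\leq|K-t-i|$. Finally,
$$
|t-i|+|K-t-i|=\max\{|K-2i|,|K-2t|\}\leq K-2,
$$
which proves the lemma.\qed
\end{proof}

We prove item~1. Let $\pi\in\LL_r\subseteq\LL_{R-\sigma}$, and take
$\alpha,\beta$ from Lemma~\ref{lm:swap}. By symmetry, the number of
odd spheres with radius outside $[\alpha,\beta]$ is
$$
\omega(\alpha)+\omega(D-\beta)\leq\omega(\alpha)+\omega(K-2-\alpha)
\leq 2\sigma.
$$
The matching $F_{i,t}$ has its endpoints in
$\PP_\alpha\cup\ldots\cup\PP_\beta$ and crosses every cut $k$ with
$\alpha\leq k<\beta$. By Lemma~\ref{lm:interval},
$w(F_{i,t})\geq 0$. Under an arbitrary scoring rule, the score of $i$
minus the score of $i+1$ equals
$$
\sum_{t=1}^{K-1}(S_t-S_{t+1})\,w(F_{i,t})\geq 0,
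$$
and item~1 follows.

For item~2 let $r=R-s$ with $s<\sigma$. There are $j,j'\geq 0$ with
$j+j'=K-2$ and $\omega(j)+\omega(j')>2s$. Exchanging $j$ and $j'$ if
necessary, assume that $j\geq 1$. Put $t=j+1$ and
$$
G=\{k:0\leq k<j\}\cup\{k:D-j'\leq k<D\}.
$$
Note that $0\in G$. Choose a head $v$ of $F_{1,t}$ and an integer
$g\geq 0$, and let $\pi$ be a profile with frequencies
$$
\mu=2\sum_{k\in G}\one_{\BB_k}+g\,\one_{\BB_0}+\one_{\{v\}}.
$$
As $g$ varies we obtain every sufficiently large $n$.

A matching that crosses no cut in $G$ leaves an element uncovered in
every odd sphere of radius less than $j$ or greater than $D-j'$. Its
defect is therefore at least $\omega(j)+\omega(j')>2s$. So every
matching of defect $2s$ crosses a cut in $G$ and has weight at least
$2-1>0$. Hence $\pi\in\LL_r$.

In an endpoint $y$ of $F_{1,t}$, exactly one of the alternatives
$1,2$ occupies one of the first $t$ places. The lower of the two is
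preceded by at least $t-1=j$ alternatives from $\{3,\ldots,K\}$, and
the higher precedes at least $K-t-1=j'$ of them. So
$j\leq\ell(y)\leq D-j'$, and $F_{1,t}$ crosses no cut in $G$.
Therefore $w(F_{1,t})=-1$. Under $t$-approval, alternative $2$ thus
scores more than alternative $1$. This completes the proof of
Theorem~\ref{thm:score}.\qed
\end{proof}

The first values of the constants, computed from \eqref{eq:gf}, are
as follows.
$$
\begin{array}{c|c|c|c|l}
\ K\ &\ R\ &\ c\ &\ \sigma\ &\ n_0,\ldots,n_{c-1}\\ \hline
3&3&1&1&\ 2\\
4&12&3&1&\ 2,\ 13,\ 56\\
5&60&3&1&\ 2,\ 43,\ 264\\
6&\ 360\ &6&2&\ 2,\ 55,\ 322,\ 1143,\ 2436,\ 3855
\end{array}
$$
We do not determine the order of growth of $c$. The last corollary
shows, however, that both $c$ and $c-\sigma$ tend to infinity with
$K$. So for $n\geq n_{c-1}$ the number of different sets $\LL_r$
grows without bound, and so does the number of those covered by
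item~1 of Theorem~\ref{thm:score}.

\begin{cor}\label{cor:growth}
For $K\geq 4$,
$$
c\geq\frac{K-1}{4\log_2K}\qquad\text{and}\qquad
\sigma\leq\frac{c}{2}+1.
$$
\end{cor}

\begin{proof}
Let $1\leq m\leq K$. The product \eqref{eq:gf} contains the factor
$1+q+\ldots+q^{m-1}$. So the sum of $T(K,k)$ over any residue class
of $k$ modulo $m$ is $K!/m$, which is even for $K\geq 4$. Hence every
residue class modulo $m$ contains an even number of the radii
$k_1,\ldots,k_{2c}$.

Since $k_1=0$, every $m\leq K$ divides one of $k_2,\ldots,k_{2c}$. By
the classical inequality
$\operatorname{lcm}(1,\ldots,K)\geq 2^{K-1}$ (see \cite{Farhi}),
$$
2^{K-1}\leq k_2k_3\cdots k_{2c}\leq D^{2c-1}\leq K^{4c}.
$$
This is the first bound.

For the second, let $m$ be the odd one of the numbers $K-1$ and $K$.
Then $m$ divides $D$. Let $j,j'\geq 0$ and $j+j'=K-2$. The radii $k$
with $0<k<j$ or $D-j'<k<D$ lie in different nonzero classes modulo
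$m$. Suppose that $e$ of them are radii of odd spheres. Each of these
$e$ classes contains at least two of the $k_i$, and so does the zero
class. Thus $2c\geq 2e+2$, and
$\omega(j)+\omega(j')\leq e+2\leq c+1$. It follows that
$\sigma\leq\lceil(c+1)/2\rceil\leq c/2+1$.\qed
\end{proof}

\end{document}
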